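# Short Pointers: A Tight Size–Range Trade-off for TREE-G

Claude

*Autonomous unpublished manuscript*

## Abstract

In TREE-G, a decision tree for graph data, a split-node can reuse a vertex subset computed by one of its ancestors. To keep training cheap, only ancestors within a distance $a$ are considered. We call $a$ the *range* and determine the worst-case cost of limiting it.

For every $a\ge1$, a tree with $N$ splits has an equivalent tree of range $a$ with $O(N+N^2/a)$ splits. For $N\ge80a$ this is optimal: some tree of range $2a$ requires $\Omega(N^2/a)$ splits to be reproduced exactly at range $a$, even by a sum of trees with unrestricted walk lengths. For fixed $a$, one extra unit of range already gives a quadratic gap, which persists under approximation. A tree of range $a+1$ with $N$ splits computes a balanced label of which range-$a$ ensembles with $o(N^2)$ splits explain only an $o(1)$ fraction of the variance. The lower bounds hold for both graph and vertex labeling, on connected graphs of polynomial size with $O(a)$ three-valued features.

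## 1 Introduction

A standard decision tree passes nothing from one split to the next except the choice of branch. TREE-G, introduced by Bechler-Speicher, Globerson and Gilad-Bachrach (2024), also passes subsets of the vertices of the input graph. Each split-node points to an ancestor, takes a subset generated there, and divides it further.

Two of their results pull in opposite directions. Their Lemma 4.3 shows that subsets add expressive power. Their Lemma 4.2 bounds the cost of choosing a split by a quantity linear in the number $a$ of eligible ancestors. Their experiments use $a\le2$. This leaves open whether the separation between $a=0$ and $a>0$ continues for larger $a$, and how much is lost by keeping $a$ small.

We show that the separation does not continue in expressive power, but does continue in size. The range acts as a memory. A subset that is not renewed within $a$ levels is lost, and a tree that needs it again must rebuild it. The difficulty is to exclude every alternative to rebuilding. A model might use long walks as shortcuts, keep several useful subsets inside one, or spread the work over an ensemble. We construct graphs on which none of these avoids the quadratic cost.

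**Our contributions** are as follows.

1. Every TREE-G of size $N$ can be converted to any range $a\ge1$ with at most $6N+6N^2/a$ splits.
2. For $b>a$ and $N\ge80a$, exact conversion from range $b$ to range $a$ can require $\Omega(N^2(1/a-1/b))$ splits, even for ensembles. This matches the upper bound when $b\ge2a$, and also when $a$ is fixed.
3. For fixed $a$, the quadratic gap between ranges $a$ and $a+1$ also holds for approximation in squared loss, and for exact classification by the sign of an ensemble.

## 2 Related Work

**Trees on Sets and Graphs** The subset mechanism of TREE-G descends from Set-Tree (Hirsch and Gilad-Bachrach 2021). The closest result to ours is the separation of range $0$ from positive range mentioned above. We know of no earlier size separation between two positive ranges.

**Expressive Power of Walks** Chen, Chen and Bruna (2021) and Arvind et al. (2024) compare walk counts with message passing and color refinement. Their models have no counterpart of the range. One step of our proof adapts the induction that bounds message passing by color refinement (Xu et al. 2019; Morris et al. 2019).

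**Time–Space Trade-offs** Our upper bound uses the standard idea of checkpointing (Griewank 1992; Matias and Porat 2003). The lower bound cuts a computation into short segments, as do Hong and Kung (1981) and Borodin and Cook (1982). Pebbling bounds concern programs that compute prescribed intermediate values, and extending them to arbitrary programs is a separate problem (Cook et al. 2012). Our bounds cover every ensemble of the given range. The final step is an approximate form of the slice-rank bound for diagonal tensors (Tao 2016).

## 3 TREE-G with Bounded Range

### 3.1 Preliminaries

An input is an undirected graph with vertex set $V$, adjacency matrix $A$, and vertex features that include the constant $f_0=\mathbf 1$. A split-node uses a subset $S\subseteq V$, a feature $f$, a walk length $d\ge0$ and a threshold $\theta$. It computes one of four score vectors, where $\circ$ is the entrywise product.

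| Walk type | Score vector $\psi$ |
|---|---|
| source | $A^d(\mathbf 1_S\circ f)$ |
| cycle | $\mathbf 1_S\circ\operatorname{diag}(A^d)\circ f$ |
| target | $\mathbf 1_S\circ A^df$ |
| target-source | $\mathbf 1_S\circ A^d(\mathbf 1_S\circ f)$ |

In vertex labeling, the *outcome* of the split is whether the queried vertex scores above $\theta$. In graph labeling, it is whether the sum, mean, minimum or maximum of the scores exceeds $\theta$. The aggregate is taken over $V$ for source walks and over $S$ otherwise. Aggregates over the empty set have fixed values.

The node also generates $S_+=\{u\in S:\psi(u)>\theta\}$ and $S_-=S\setminus S_+$. With sum aggregation, $\theta/|S|$ replaces $\theta$ in this definition. An empty subset generates two empty subsets.

A tree has **range $a$** if every split-node uses either $V$ or a subset generated by an ancestor at distance at most $a$. Its **size** is its number of split-nodes. An **ensemble** is a sum of trees with arbitrary real leaf values, and its size is the sum of their sizes. This includes the scores of boosted trees and random forests.

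A *step* consists of the parameters of a split and a choice of sign. A *chain* is a sequence of steps applied successively, starting from $V$. Following pointers backwards associates with each split-node the chain that produces its subset.

A *copy node* uses source walks, $f_0$, $d=0$, $\theta=-1$ and maximum aggregation. Its outcome is constant, and it generates $S_+=S$.

### 3.2 A Family of Hard Inputs

Fix $K\ge2$ and $R,L\ge1$, and put $W=2R+1$. We encode strings $x=(x_1,\dots,x_K)$ with $x_i\in\{0,1\}^R$. We call $i$ a *group*. The construction will ensure that a subset reveals at most one group, and only after at least $L$ steps have been spent on that group.

**Rings.** Let $\Omega$ be a set of *points*, partitioned into rings $C_{i,j,c}$ for $i\in[K]$, $j\in[R]$ and $c\in\{0,1\}$. A ring consists of $4L+4$ cyclically ordered points. Its consecutive pairs are its *links*. Two opposite links of each ring are called its *gate* and its *tag*.

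For a two-element set $e\subset\Omega$, define

$$
w_i(e)=\begin{cases}
W+j&\text{if $e$ is the tag of }C_{i,j,1},\\
W&\text{if $e$ is any other non-gate link of group }i,\\
0&\text{otherwise,}
\end{cases}
$$

$$
w_i'(e)=\begin{cases}
W&\text{if $e$ is the gate of }C_{i,j,x_{ij}}\text{ for some }j,\\
0&\text{otherwise.}
\end{cases}
$$

Thus $w_i$ describes a collection of paths, and $w_i'$ closes half of them into cycles. The path with the tag of weight $W+j$ is closed exactly when $x_{ij}=1$.

**The graph.** The vertices of $G$ are the points, an *apex* $q$, and a *bag* of $4K(W+R)$ vertices for every two-element set $e\subset\Omega$. The apex is adjacent to all points. Each vertex in the bag of $e$ is adjacent to the two points of $e$. The graph is connected, has $O(K^3R^3L^2)$ vertices, and does not depend on $x$. In vertex labeling, the queried vertex is $q$.

**The features.** Group $i$ has two features $g_i,g_i'$, called its *marks*. Each bag is divided into couples of vertices, with $W+R$ couples of each of two kinds per group. The values of $(g_i,g_i')$ on a couple of group $i$ are as follows.

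| Kind | On | Off |
|---|---|---|
| first | $(0,2),\ (2,2)$ | $(1,2),\ (1,2)$ |
| second | $(2,0),\ (2,2)$ | $(2,1),\ (2,1)$ |

In the bag of $e$, exactly $w_i(e)$ couples of the first kind and $w_i'(e)$ couples of the second kind are on. The marks of group $i$ vanish outside its couples.

The competing model may also use any number of *plain* features. These are features that are independent of $x$, constant on the points, and constant on the bag vertices. They include $f_0$ and every isomorphism-invariant vertex feature computed from the topology alone.

## 4 Theoretical Properties of the Range

We state the main results and then the lemmas behind them. All statements hold for both labeling tasks. The proofs are in the Appendix.

First, every positive range has the same expressive power.

**Theorem 4.1.** *Let $a\ge1$. For every TREE-G of size $N$, there is one of range $a$ and size at most $6N+6N^2/a$ with the same output on every input. The maximal walk length does not increase.*

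Our main result is that this conversion cannot be improved by more than a constant factor.

**Theorem 4.2.** *Let $1\le a<b$ and $N\ge80a$. There is a $\{0,1\}$-valued TREE-G of range $b$ and size at most $N$, using only source walks of length at most $2$, such that every range-$a$ ensemble with the same output has size at least*

$$
\frac{N^2}{5000}\left(\frac1a-\frac1b\right).
$$

*The ensemble may use all walk lengths, walk types and aggregations. It need only agree with the tree on inputs from Section 3.2 with $O(N^5)$ vertices and at most $4a$ marks.*

Hence, for $N\ge80a$, the worst-case size after conversion to range $a$ is $\Theta(N^2/a)$. The cost analysis of TREE-G charges each split for $2a+1$ candidate subsets. By that measure, the tree for $b=2a$ costs $O(aN)$, while every equivalent model of half its range costs $\Omega(N^2)$.

For fixed $a$, such as the value $2$ used in the TREE-G experiments, neither approximation nor thresholding closes the gap.

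**Theorem 4.3.** *Fix $a\ge1$. For all large $N$ there is a TREE-G of range $a+1$ and size at most $N$, using only source walks of length at most $2$, with the following properties. Its output $h\in\{-1,1\}$ is balanced under the uniform distribution on a set of inputs from Section 3.2 with $O(N^5)$ vertices and $2a+2$ marks. On this set, every range-$a$ ensemble $F$ of size $s$ satisfies:*

1. *$\mathbb E(F-h)^2\ge1-O(1/N+s/N^2)$.*
2. *If $F$ takes values in $\{-1,1\}$, then $\Pr(F=h)\le\frac12+O\big(\sqrt{1/N+s/N^2}\big)$.*
3. *If $F>0$ exactly where $h=1$, then $s=\Omega(N^2)$.*

*The implied constants depend only on $a$.*

The proofs rest on two properties of the hard inputs. The first is that $O(L)$ steps suffice to access a group.

**Lemma 4.4.** *For each group $i$ there is a chain of $2L+6$ steps, using source walks of length at most $2$, whose final subset consists of $W+j$ vertices from the bag of the tag of $C_{i,j,1}$, for each $j$ with $x_{ij}=1$. Its last split tests whether $x_i\ne0$. All its other splits have constant outcomes.*

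The second is that there are no shortcuts.

**Lemma 4.5.** *Independently of $x$, each chain can be assigned either no owner, or an owner $i\in[K]$ and a distinguished step called its claim. Every prefix that contains the claim has the same owner and claim. For any split applied to the final subset of the chain:*

1. *If the owner is $i$, the outcome depends only on $x_i$.*
2. *If there is no owner, or fewer than $L$ steps follow the claim, the outcome is constant.*

This forces small ensembles to have a restricted algebraic form.

**Lemma 4.6.** *Let $1\le a<K$ and $\delta=K-a$, and let $F$ be a range-$a$ ensemble of size $s$. There are families $\mathcal A_1,\dots,\mathcal A_K$ of subsets of $\{0,1\}^R$ with*

$$
\sum_i|\mathcal A_i|\le\delta+2s/L
$$

*such that $F(x)$ is a linear combination of products $\prod_i\mathbf 1[x_i\in B_i]$. In each product, $B_i\in\mathcal A_i$ for at least $\delta/2$ indices $i$.*

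Such functions correlate poorly with diagonal tensors. Below, inner products are taken under uniform distributions.

**Lemma 4.7.** *In the setting of Lemma 4.6, restrict each $x_i$ to a set $X_i$. Let $h$ be a multiple of $\sum_{j=1}^R\prod_{i=1}^K\varphi_{ij}(x_i)$, where $\varphi_{i1},\dots,\varphi_{iR}$ are orthonormal on $X_i$ for each $i$. Then*

$$
\langle F,h\rangle^2\le\left(\frac2R+\frac{4s}{\delta LR}\right)\|F\|^2\|h\|^2 .
$$

## 5 Conclusion

Limiting TREE-G to a positive range $a$ does not change which functions it can represent. For $N\ge80a$, it increases the size from $N$ to $\Theta(N^2/a)$ in the worst case, and ensembles do not avoid this increase. For fixed $a$, raising the range by one can already save a quadratic amount.

These are worst-case results about representation, so they are compatible with the success of small ranges on benchmarks. One regime remains open. When $a$ grows and $b/a$ tends to $1$, our bounds for converting range $b$ to range $a$ differ by a factor of order $b/(b-a)$.

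## Appendix A: Proofs

### A.1 Proof of Theorem 4.1

To *replay* an ancestor is to repeat its split on the same subset. This regenerates its two subsets. The outcome is already known on the current path, so the other child can be a dummy leaf.

For $a=1$, precede every split-node by a replay of its whole chain. This uses at most $N^2$ nodes.

For $a\ge2$, put $\kappa=\lfloor a/2\rfloor$ and $M=\lceil N/\kappa\rceil$. The pointers form a forest whose roots are the nodes that use $V$. Some residue class modulo $M$ of depths in this forest contains at most $N/M\le\kappa$ nodes. Call these nodes checkpoints.

Along each path of the new tree, we keep a queue of the subsets used by the checkpoints passed so far. We simulate an original node $u$ by the following *work nodes*.

1. Follow pointers $u=u_0,u_1,\dots$ until reaching a root of the forest or a checkpoint other than $u$. Call this node $u_t$. Then $t\le M$, and its subset is $V$ or is in the queue.
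2. Replay $u_t,\dots,u_1$.
3. If $u$ is a checkpoint, apply a copy node to its subset and add that subset to the back of the queue.
4. Perform the split of $u$, and continue in both children.

Before every work node, if the queue is nonempty, insert a copy node for its front subset and move that subset to the back.

Consecutive work nodes are at distance at most $2$. A queued subset has fewer than $\kappa$ subsets ahead of it, so it is copied again within $2\kappa\le a$ levels. Hence every pointer has length at most $a$. Since $\kappa\ge a/3$, the size is at most $2N(M+2)\le6N+6N^2/a$. ∎

### A.2 Proof of Lemma 4.4

A *counting split* uses source walks, $f_0$, $d=2$ and maximum aggregation. Suppose $S$ contains only bag vertices, and let $D(p)$ be the number of them adjacent to the point $p$. A vertex in the bag of $\{p,p'\}$ scores $D(p)+D(p')$. Points score $0$, and the apex has the maximum score $2|S|$. In both tasks, the outcome is therefore whether $2|S|>\theta$.

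First keep $g_i>1$ and then $g_i'>1$, using $d=0$ and maximum aggregation. Both outcomes are constant. The bag of $e$ now retains $w_i(e)+w_i'(e)$ vertices.

Next apply $2L+2$ counting splits that keep scores above $4W-1$. A surviving link with two surviving neighbors in its ring scores at least $4W$. One with at most one surviving neighbor scores at most $3W+2R=4W-1$. Thus the closed rings remain intact, while each open ring loses its end links at every step. An open ring starts with $4L+3$ links, so it disappears.

Finally, apply two counting splits that keep scores above $4W$. In the first, a tag of weight $W+j$ scores $4W+2j$, its two neighbors score $4W+j$, and all other links score $4W$. In the second, the tag has the same score and its neighbors score $3W+j$. Only the required tags remain.

Every counting split except the last uses a subset containing a closed ring, so its outcome is positive. The last uses an empty subset if $x_i=0$, and one of size at least $3W$ otherwise. ∎

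### A.3 Proof of Lemma 4.5

**Walks in $G$.** For a vector $v$ on the vertices, let $y(e)$ be its sum over the bag of $e$, and let $D(p)=\sum_{e\ni p}y(e)$. Call $v(q)$, $\sum_{p\in\Omega}v(p)$ and $\sum_ey(e)$ its *totals*. If $\beta$ is the bag size, replacing $v$ by $Av$ has the effect

$$
v(p)\mapsto D(p)+v(q),\qquad
D(p)\mapsto\beta\Big((|\Omega|-2)v(p)+\sum_{p'\in\Omega}v(p')\Big).
$$

It replaces the totals by linear combinations of the totals. Induction gives the following, with coefficients depending only on $d$ and $G$.

> **(W)** The value $(A^dv)(q)$ is a linear combination of the totals. At a point $p$, the value $(A^dv)(p)$ is a linear combination of $v(p)$, $D(p)$ and the totals. For $d\ge1$, every vertex in the bag of $\{p,p'\}$ has value $(A^{d-1}v)(p)+(A^{d-1}v)(p')$.

**The state of a chain.** Call a split *direct* if its feature is a mark $g$ and it uses either $d=0$ or cycle walks. Marks vanish outside the bags, and all bag vertices have the same closed-walk counts. The score on $S$ is therefore $cg$, with $c\ge0$ independent of $x$.

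Depending on where its threshold lies relative to $0,c,2c$, a direct step keeps everything, keeps nothing, or imposes a constraint. The constraint is either *upper*, $g\le\tau$, or *lower*, $g>\tau$, with $\tau\in\{0,1\}$. Which case occurs is determined by the step and by $|S|$. A step applied to an empty set is treated as keeping everything.

By (W), every other step gives equal scores to all members of $S$ in one bag. We can therefore describe $S$ by a *state*. This consists of the list $Q$ of constraints imposed so far, together with one bit for the apex, for each point, and for each bag. A vertex belongs to $S$ when it satisfies $Q$ and its bit is $1$. A step that keeps nothing clears all bits. A non-direct step clears a bit when the score that a member of $S$ would have there is on the discarded side.

Let $\sigma_{Q,f}(e)$ be the sum of $f$ over the vertices in the bag of $e$ that satisfy $Q$. For $v=\mathbf 1_S\circ f$, the number $y(e)$ is the bit of $e$ times $\sigma_{Q,f}(e)$. Target walks use $\sigma_{\emptyset,f}$, which is constant because on and off couples have equal feature sums. The size $|S|$ is determined by the state and $\sigma_{Q,f_0}$.

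Consequently, state updates depend on $x$ only through the functions $\sigma_{Q,f}$, and they commute with permutations of $\Omega$. The same data determine the outcome of a non-direct split, and this outcome is invariant under such permutations.

For a direct split, the apex scores $0$, and the aggregate is determined by

$$
|S|,\qquad|S\cap\{g\le0\}|,\qquad|S\cap\{g\le1\}|. \tag{1}
$$

These are sizes of subsets obtained by appending at most one upper constraint.

**Hidden weights.** Each $\sigma_{Q,f}(e)$ is an affine function of the weights $w_i(e),w_i'(e)$. Say that $w_i$ is *hidden* if none of these functions depends on it. This holds in each of three cases.

- There is no constraint on $g_i$. The vertices in first-kind couples of group $i$ then all satisfy $Q$ or all violate it, and on and off couples have equal sums.
- There is an upper constraint on $g_i'$. It excludes all these couples.
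- There is a lower constraint on a mark of another group. It excludes all couples of group $i$.

The same holds for $w_i'$, with the two marks interchanged.

On input $x$, define the *claim* as the first step that imposes a lower constraint, and the *owner* as the group of its mark. Call the owner *exposed* if no earlier constraint concerns its marks. No other group is called exposed.

If group $i$ is not exposed, then one of $w_i,w_i'$ is hidden throughout the chain. To see this, consider the constraints before the claim, or all constraints if there is no claim. If none concerns group $i$, both weights are always hidden. If the first one concerning group $i$ is on $g_i$, then $w_i'$ is hidden both before and after it. If it is on $g_i'$, the same holds for $w_i$.

**Unexposed groups have no effect.** Suppose $i$ is not exposed on $x$, and $\tilde x$ differs from $x$ only in group $i$.

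If $w_i'$ is always hidden, induction gives identical states on the two inputs, because $w_i$ does not depend on the input.

If $w_i$ is always hidden, let $\pi$ exchange $C_{i,j,0}$ with $C_{i,j,1}$, gate to gate, whenever $x_{ij}\ne\tilde x_{ij}$. This permutation carries one version of $w_i'$ to the other and preserves the weights of all other groups. By induction, the states correspond under $\pi$.

In both inductions the subset sizes agree, so the scaled thresholds and the new constraints agree too. Non-direct splits have equal outcomes. So do direct splits, by (1), since appending an upper constraint leaves $i$ unexposed.

Apply this to the longest prefix with no claim on $x$, changing one group at a time. That prefix has the same constraints and final size on every input. Thus the claim, the owner, and whether the owner is exposed are all independent of $x$.

Changing the other groups one at a time now proves part 1. It also proves part 2 when no group is exposed.

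**The delay for an exposed group.** Let $i$ be exposed, fix the other strings, and vary $x_i$. Until the claim, both weights of group $i$ are hidden. Immediately after the claim, the state is therefore independent of $x_i$ and invariant under all permutations of the points of group $i$. From then on, $\sigma_{Q,f}(e)$ depends only on $w_i(e)$ and $w_i'(e)$.

For a point of group $i$, define its *$t$-type* as the sequence of weights $(w_i,w_i')$ on the $t$ links on each side of it, up to reflection. Every other point is its own type. The $t$-type of a pair consists of the $t$-types of its points and its own two weights.

A gate and a tag cannot both lie among $2L+2$ consecutive links. Also, for every $x_i$ there are $R$ open gates, $R$ closed gates, and one tag of each weight $W+j$. Hence the multiset of point $t$-types is independent of $x_i$ for $t\le L+1$.

All pairs containing a point $p$ have weights $(0,0)$, except possibly its two links. So the multiset of their $t$-types is determined by the $(t+1)$-type of $p$ and the multiset of all point $t$-types. This has two consequences for $t\le L$.

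- The multiset of pair $t$-types is independent of $x_i$.
- If $y(e)$ is a fixed function of the $t$-type of $e$, then $D(p)$ is a fixed function of the $(t+1)$-type of $p$.

Here "fixed" means independent of $x_i$.

We show by induction that, $t\le L$ steps after the claim, the constraints and the apex bit are fixed, and the other bits are fixed functions of $t$-types. The case $t=0$ was established above. Given the statement for $t$, the size $|S|$ and all totals are fixed. A direct step therefore acts in the same way for every $x_i$. For a non-direct step, (W) shows that the apex score is fixed and the other scores are fixed functions of $(t+1)$-types. This completes the induction.

Finally, apply a split $t<L$ steps after the claim. If it is non-direct, the apex score and the joint multiset of scores and memberships are fixed, since $t+1\le L$. If it is direct, the sizes in (1) are fixed, by the induction applied to one further step. In either case the outcome is constant. ∎

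### A.4 Proof of Lemma 4.6

Give each split-node the owner of its chain. Say that it *reads* $i$ if its owner is $i$ and at least $L$ steps follow the claim.

By Lemma 4.5, the inputs that reach any reachable node $p$ form a product $\prod_iB_i^p$. Here $B_i^p$ consists of the strings consistent with the outcomes of the nodes above $p$ that read $i$. We ignore unreachable nodes.

The $a$ nearest ancestors of $p$ have at most $a$ owners. Choose a set $I(p)$ of $\delta$ groups that own none of them. For the roots of all trees, use the same set $\{1,\dots,\delta\}$.

Suppose a node $u$ at or below $p$ reads some $i\in I(p)$. Then $u$ and its first $L$ predecessors along pointers all have owner $i$. They all lie at or below $p$, since otherwise the first one above $p$ would be among its $a$ nearest ancestors. It follows that

> a downward path from $p$ with at most $mL$ split-nodes reads at most $m-1$ groups of $I(p)$.

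Take $m=\lceil\delta/2\rceil$. In each tree, select the split-nodes in a least populated residue class of depths modulo $mL$. At most $s/(mL)$ nodes are selected in total.

Let $\mathcal A_i$ consist of the sets $B_i^p$ for which $i\in I(p)$ and $p$ is a selected node or a root. All roots contribute the same sets, so

$$
\sum_i|\mathcal A_i|\le\delta+\frac{\delta s}{mL}\le\delta+\frac{2s}L .
$$

For a leaf $\lambda$, let $p$ be the last selected node on its path, or the root if there is none. The path from $p$ to $\lambda$ has at most $mL$ split-nodes. At least $\delta-m+1\ge\delta/2$ groups of $I(p)$ are not read on it. For each such group, $B_i^\lambda=B_i^p\in\mathcal A_i$. The ensemble is a linear combination of the indicators of its leaves, which proves the lemma. ∎

### A.5 Proof of Lemma 4.7

Let $P_i$ be the orthogonal projection of $L^2(X_i)$ onto the span of the indicators of the sets in $\mathcal A_i$. Let $\Pi_i$ apply $P_i$ to the $i$th variable of a function on $\prod_iX_i$. The projections $\Pi_i$ commute.

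Let $H$ be the sum of the eigenspaces of $\sum_i\Pi_i$ with eigenvalue at least $\delta/2$. Each product in Lemma 4.6 is fixed by at least $\delta/2$ of the $\Pi_i$. Hence $F\in H$.

Scale $h$ to equal $\sum_j\prod_i\varphi_{ij}$, so that $\|h\|^2=R$. Since $K\ge2$, orthogonality in the other variables removes the cross terms, and

$$
\langle h,\Pi_ih\rangle=\sum_j\langle\varphi_{ij},P_i\varphi_{ij}\rangle\le\operatorname{tr}P_i\le|\mathcal A_i|.
$$

The projection $h_H$ of $h$ onto $H$ therefore satisfies

$$
\|h_H\|^2\le\frac2\delta\sum_i\langle h,\Pi_ih\rangle\le2+\frac{4s}{\delta L}.
$$

Now apply Cauchy–Schwarz to $\langle F,h\rangle=\langle F,h_H\rangle$. ∎

### A.6 Proof of Theorem 4.2

Put $K=\min(b,2a)$ and $R=L=\lfloor N/(10K)\rfloor$. Then $R\ge4$ and $R\ge2N/(25K)$. Restrict each $x_i$ to the unit vectors, and write $z_i\in[R]$ for the position of its $1$. The target is

$$
h(x)=\mathbf 1[z_1=\dots=z_K]=\sum_{j=1}^R\prod_{i=1}^K\mathbf 1[z_i=j].
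$$

**A tree of range $K$.** Arrange the levels in *rounds* of $K$ levels, one per group. After the first round, every node points $K$ levels up.

In the first $2L+6$ rounds, run the chains of Lemma 4.4. All outcomes are known on our inputs, so this takes $K(2L+6)$ nodes. The subset of group $i$ now consists of $W+z_i$ vertices in one bag. A counting split with threshold $2(W+j)$ tests whether $z_i>j$. If so, it passes the subset on unchanged as $S_+$.

For $j=1,\dots,R$, perform a round of these tests. Output $0$ as soon as two answers in the round differ. Output $1$ if all are negative, and continue if all are positive. This computes $h$ with fewer than $2K$ nodes per round. The total size is at most $K(2L+6)+2KR\le10KR\le N$.

**The lower bound.** Lemma 4.7 applies with $\varphi_{ij}=\sqrt R\,\mathbf 1[z_i=j]$. If $F=h$, then $1\le2/R+4s/(\delta R^2)$. Since $R\ge4$,

$$
s\ge\frac{\delta R^2}8\ge\frac{N^2}{1250}\cdot\frac{K-a}{K^2}.
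$$

If $b\le2a$, the last factor is $(b-a)/b^2\ge\frac12(1/a-1/b)$. Otherwise it is $1/(4a)$. Both cases give the stated bound. ∎

### A.7 Proof of Theorem 4.3

Put $K=a+1$, so that $\delta=1$. Let $x_1$ be the unit vector at a position $z\in[R]$, and let $x_2,\dots,x_K$ be arbitrary. The target is the balanced function

$$
h(x)=(-1)^{x_{2z}+\dots+x_{Kz}}=\sum_{j=1}^R\mathbf 1[z=j]\prod_{i=2}^K(-1)^{x_{ij}}.
$$

**A tree of range $K$.** Use rounds as in A.6, and run the chains of Lemma 4.4. At most $a$ of their outcomes are not constant. Continue identically after both outcomes of each of these splits, at the cost of a factor $2^a$.

In the following rounds, group $1$ tests $z>j$ for $j=1,2,\dots$, while the other groups use copy nodes. At the first negative answer we know that $z=j$.

Finish that round and perform three more, in which group $1$ uses copy nodes and every other group uses counting splits. The first keeps scores at most $2(W+j)$, and the second keeps scores above $2(W+j-1)$. The subset of group $i$ is now nonempty exactly when $x_{ij}=1$. The third split, with threshold $0$, tests this. The leaf outputs the parity of these answers as a sign.

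Even with full branching, these final rounds use $2^{O(K)}$ nodes for each $j$. The size is thus $2^{O(K)}(L+R)$. We may take $L=R=\lfloor N/C_a\rfloor$ for a constant $C_a$.

**Parts 1 and 2.** The functions $(-1)^{x_{ij}}$, $j\in[R]$, are orthonormal, and $\|h\|=1$. Lemma 4.7 gives

$$
\langle F,h\rangle^2\le\varepsilon\|F\|^2,\qquad\varepsilon=\frac2R+\frac{4s}{R^2}.
$$

Therefore $\|F-h\|^2\ge\|F\|^2-2\sqrt\varepsilon\|F\|+1\ge1-\varepsilon$. If $F$ takes values in $\{-1,1\}$, then $\Pr(F=h)=(1+\langle F,h\rangle)/2\le(1+\sqrt\varepsilon)/2$.

**Part 3.** Take the families of Lemma 4.6 and put $n=\sum_i|\mathcal A_i|\le1+2s/L$. We derive a contradiction from $n\le R/(8\cdot4^a)$. This gives $s=\Omega(LR)=\Omega(N^2)$.

A family of binary strings *shatters* a set of coordinates if it realizes every pattern on them. The Sauer–Shelah lemma (Sauer 1972; Shelah 1972) states that more than $\sum_{k\le t}\binom mk$ strings of length $m$ shatter a set of more than $t$ coordinates. Since $\sum_{k\le m/4}\binom mk\le2^{0.82m}$, any family of at least $2^{7m/8}$ strings shatters more than $m/4$ coordinates.

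Start with $J_1=[R]$. For $i=2,\dots,K$, classify the strings supported on $J_{i-1}$ by their memberships in the sets of $\mathcal A_i$. Since $n\le|J_{i-1}|/8$, some class $Y_i$ has at least $2^{7|J_{i-1}|/8}$ members. It shatters a set $J_i\subseteq J_{i-1}$ with $|J_i|\ge|J_{i-1}|/4$.

Every $Y_i$ shatters $J=J_K$, and $|J|\ge R/4^a>n$. Regard the sets in $\mathcal A_1$ as sets of positions. By dimension, there is a nonzero $\mu\in\mathbb R^J$ with $\sum_{j\in J\cap B}\mu_j=0$ for every $B\in\mathcal A_1$.

Choose $x_i^0,x_i^1\in Y_i$ that are complementary on $J$. Choose them so that $(-1)^{x^0_{2j}}\mu_j\ge0$ for all $j\in J$, and so that $x_i^0$ vanishes on $J$ for $i\ge3$. Consider

$$
\Sigma=\sum_{j\in J}\ \sum_{c_2,\dots,c_K\in\{0,1\}}\mu_j(-1)^{c_2+\dots+c_K}\,F(j,x_2^{c_2},\dots,x_K^{c_K}),
$$

where the first argument of $F$ is the position $z$.

Every product in Lemma 4.6 has a factor from some $\mathcal A_i$. If $i=1$, the sum over $j$ cancels that product. If $i\ge2$, the sum over $c_i$ cancels it. Hence $\Sigma=0$.

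On the other hand, each nonzero coefficient in $\Sigma$ has the sign of $h$ at its input, and some coefficient is positive. If $F>0$ exactly where $h=1$, then every term is nonnegative and at least one is positive. This is a contradiction. ∎
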